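# A Short Proof That Disjoint Hope Chains Yield Belief in Persistent Facts in Byzantine Distributed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlögl and Schmid proved a sufficient condition for gaining belief in asynchronous systems with at most $f$ byzantine agents. An agent who believes the agents in a set $F$ to be faulty believes a persistent formula once its history contains more than $f-|F|$ disjoint hope chains for that formula that avoid $F$. We prove this theorem in five steps. The proof evaluates a single hope chain at the time its message was sent, so it needs none of the original lemmas on the persistence and reception of nested hope. It uses only the bound on faults and the authenticity of messages between correct agents, and does not require perfect recall. In the original model, we also recover the applications to detecting faulty agents and occurrences of events.

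## 1 Introduction

The analysis of distributed systems in terms of knowledge goes back to Halpern and Moses [5]. In the *runs and systems* framework [3], an agent knows a fact if the fact holds in every global state compatible with the agent's local state. Kuznets, Prosperi, Schmid and Fruzsa [7, 8] extended this framework to *byzantine* agents [9], which may violate their protocols and record events that never happened. Such an agent cannot rule out that it is faulty itself. It therefore acts on *belief* [11], written $B_i\varphi$, which is knowledge under the assumption of its own correctness. A message from another agent $j$ conveys only *hope* $H_j\varphi$, meaning that $j$ believes $\varphi$ unless $j$ is faulty [4, 6].

Schlögl and Schmid [12] showed how to get from hope to belief. A report relayed through several agents gives rise to nested hope, and the sequence of these agents is called a *hope chain*. Their main theorem [12, Thm. 3.18] concerns systems with at most $f$ faulty agents and *persistent* formulas, which stay true once they are true. If agent $i$ believes the agents in $F$ to be faulty, then more than $f-|F|$ disjoint hope chains for $\varphi$ that avoid $F$ give $B_i\varphi$. They apply this to two tasks: (1) detecting faulty agents, and (2) detecting that an action or event has occurred.

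Their proof, the only one we know of, has four stages:

- Belief and hope preserve persistence (Lemma 3.5, stated there without proof).
- Hence receiving a suitable message from $j$ gives $B_iH_j\varphi$ (Lemma 3.7).
- Hence every hope chain gives belief in a nested hope (Corollaries 3.11 and 3.15).
- By counting, some chain has only correct agents, and its nested hope implies $\varphi$.

The first three stages carry the nested hope from the time of sending to the present, and the fourth then discards it. This raises the question: *Does the nested hope have to survive until the present at all?* It does not. We select the chain first and remove its modalities *at the time of sending*. Only $\varphi$ then has to be carried forward, and $\varphi$ is persistent by hypothesis.

The individual ingredients are known. Outnumbering faulty agents by disjoint paths is due to Dolev [2]. Maurer, Tixeuil and Défago [10, Lemma 2] prove the safety of a particular flooding protocol by choosing a fault-free path and tracing a message back along it. That the beliefs of a correct agent are true is an axiom of Moses and Shoham [11]. In the logic of van Ditmarsch, Fruzsa and Kuznets [1], the simultaneous hope of $f+1$ agents implies truth when at most $f$ are faulty (see [6, Example 5]); that statement involves neither messages nor time. Our counting step and our removal of modalities both appear in [12]. What we add is the change in the order and time of evaluation, which makes the intermediate results unnecessary.

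*Detailed contributions:*

1. We prove [12, Thm. 3.18] directly from the definitions, for every system with at most $f$ faulty agents per run and authentic messages between correct agents. A two-run example shows that Lemmas 3.5 and 3.7 of [12] can fail in such systems, so our proof does not use them implicitly.
2. In the model of [12], we derive the soundness of the fault detection algorithm [12, Cor. 4.9] and the condition for belief about occurrences [12, Thm. 5.1].

*Paper organization:* Section 2 describes the model, and Section 3 states and proves the main theorem. Sections 4 and 5 treat tasks (1) and (2), and Section 6 concludes. The appendix checks our assumptions against the framework of [7, 8] and proves the two applications.

## 2 The Basic Model

Let $\mathcal A=\{1,\dots,n\}$ be the set of **agents**. A system is a set of **runs**, and a **point** $(r,t)$ consists of a run $r$ and a time $t\in\mathbb N$. At this point agent $i$ has a **local state** $r_i(t)$. We write $recv(j,\mu)\in r_i(t)$ if this state records the receipt of message $\mu$ from $j$.

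The **protocol** $P_j$ assigns to each local state of $j$ a nonempty collection of sets of actions. We say that $j$ **may send** $\mu$ to $i$ at $(r,s)$ if $send(i,\mu)\in D$ for some $D\in P_j(r_j(s))$. Copy numbers of messages are suppressed. Actions and events are together called **haps**.

At each point, every agent is either **correct** or **faulty**. An agent is **reliable** in a run if it is correct at all points of that run. The main theorem uses two properties of the system.

- **(A1) Bounded faults.** In every run, at most $f$ agents are unreliable.
- **(A2) Authenticity.** If $recv(j,\mu)\in r_i(t)$ and both $i$ and $j$ are correct at $(r,t)$, then $j$ may send $\mu$ to $i$ at $(r,s)$ for some $s\le t$.

The applications use two more.

- **(A3) Permanent faults.** An agent that is faulty at $(r,s)$ is faulty at $(r,t)$ for all $t\ge s$.
- **(A4) Perfect recall.** If $r_j(t)=r'_j(t')$ and $s\le t$, then $r_j(s)=r'_j(s')$ for some $s'\le t'$.

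The theorem of [12] concerns the systems generated by the class $\mathscr E^{B_f}$ of byzantine asynchronous agent contexts with at most $f$ faulty agents. These systems satisfy (A1)–(A4) by construction (Appendix A.1).

**Epistemics.** Formulas are built from atomic propositions, including $correct_j$, by Boolean connectives, $K_j$ and $\square$. We fix a system and a valuation of its atoms. Then $(r,t)\models K_j\psi$ means that $\psi$ holds at all $(r',t')$ with $r'_j(t')=r_j(t)$, and $(r,t)\models\square\psi$ means that $\psi$ holds at all $(r,t')$ with $t'\ge t$. We abbreviate

$$faulty_j:=\neg correct_j,\qquad B_j\psi:=K_j(correct_j\to\psi),\qquad H_j\psi:=correct_j\to B_j\psi .$$

Call $(r',t')$ a **$j$-alternative** to $(r,t)$ if $r'_j(t')=r_j(t)$ and $j$ is correct at $(r',t')$. Thus $B_j\psi$ says that $\psi$ holds at all $j$-alternatives. A point where $j$ is correct is a $j$-alternative to itself. Consequently,

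$$\text{at a point where } j \text{ is correct:}\qquad H_j\psi\ \Rightarrow\ B_j\psi\ \Rightarrow\ \psi. \tag{1}$$

## 3 Fault-Tolerant Communication

The following notions are those of [12, Sect. 3].

**Definition 3.1.** A message $\mu$ from $j$ to $i$ is *trustworthy* for $\psi$ if $B_j\psi$ holds at every point at which $j$ may send $\mu$ to $i$.

**Definition 3.2.** A formula $\varphi$ is *persistent* if $(r,s)\models\varphi$ implies $(r,t)\models\varphi$ for all runs $r$ and times $s\le t$.

**Definition 3.3.** A sequence of agents $(j_1,\dots,j_m)$, $m\ge1$, is a *hope chain* for $\varphi$ in $r_i(t)$ if $recv(j_1,\mu)\in r_i(t)$ for some message $\mu$ from $j_1$ to $i$ that is trustworthy for $H_{j_2}\cdots H_{j_m}\varphi$. For $m=1$, this formula is $\varphi$. Chains are *disjoint* if no two of them share an agent. A chain *avoids* $F\subseteq\mathcal A$ if none of its agents lies in $F$.

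**Theorem 3.4.** *Assume (A1) and (A2). Let $\varphi$ be persistent, and let $F\subseteq\mathcal A$ satisfy $(r,t)\models B_i\,faulty_\ell$ for all $\ell\in F$. If there is a set $\Sigma$ of disjoint hope chains for $\varphi$ in $r_i(t)$, all avoiding $F$, with $|\Sigma|>f-|F|$, then*

$$(r,t)\models B_i\varphi .$$

*Proof.* Let $(r',t')$ be any $i$-alternative to $(r,t)$. We show that $\varphi$ holds there.

1. At most $f-|F|$ agents outside $F$ are unreliable in $r'$. *(By (A1), since the hypothesis on $F$ makes all its members faulty at $(r',t')$.)*
2. Some chain $(j_1,\dots,j_m)\in\Sigma$ consists of agents that are reliable in $r'$. *(From line 1, since the more than $f-|F|$ chains are disjoint and avoid $F$.)*
3. $(r',s)\models B_{j_1}H_{j_2}\cdots H_{j_m}\varphi$ for some $s\le t'$. *(By (A2) and Definition 3.1, since the chain's message is recorded in $r'_i(t')=r_i(t)$, and $i$ and $j_1$ are correct at $(r',t')$.)*
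4. $(r',s)\models\varphi$. *(From lines 2 and 3, by applying (1) to $j_1,\dots,j_m$ in turn.)*
5. $(r',t')\models\varphi$. *(From line 4, by persistence of $\varphi$.)* ∎

Theorem 3.18 of [12] is the special case in which the system comes from $\mathscr E^{B_f}$ and no agent is repeated within a chain. The sets $\Sigma$ allowed in that case are exactly the members of $DisjSS^{Recv^i_\varphi(r_i(t))\setminus F}$ in the notation of [12].

Disjointness serves only to obtain line 2. The same proof therefore works if we merely assume that every $U\supseteq F$ with $|U|\le f$ is avoided by some hope chain for $\varphi$ in $r_i(t)$: take $U$ to be the set of agents unreliable in $r'$. This is the analogue for hope chains of the minimum-cut acceptance rule of [10].

The next example shows that the intermediate results of the original proof do not follow from our assumptions.

**Example 3.5 (A forgetful sender).** Let $f=0$, and consider two agents $i,j$ and two runs $r^0,r^1$. The atom $p$ is true throughout $r^1$ and false throughout $r^0$, so it is persistent. In $r^b$, agent $j$ has local state $b$ at time $0$ and local state $*$ at all later times. The only action in either protocol is that $j$ sends $\mu$ to $i$ in state $1$. The state of $i$ records $recv(j,\mu)$ at $(r^1,t)$ for $t\ge1$ and is empty elsewhere.

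This system satisfies (A1)–(A3), and $\mu$ is trustworthy for $p$. Theorem 3.4 gives $(r^1,1)\models B_ip$. However, $H_jp$ holds at $(r^1,0)$ and fails at $(r^1,1)$, because $j$ cannot distinguish the latter point from $(r^0,1)$. So hope does not preserve persistence. Moreover, by (1), $B_iH_jp$ fails at $(r^1,1)$ although $\mu$ has been received.

Thus the conclusions of Lemmas 3.5 and 3.7 and of Corollaries 3.11 and 3.15 in [12] all fail here. This does not contradict [12], whose agents have perfect recall.

## 4 Belief About Faulty Agents

In this section the system comes from $\mathscr E^{B_f}$. Algorithm 1 of [12] computes a set $F$ of agents from the history $r_i(t)$. Initially, $F$ consists of

- (a) every $j$ from which $r_i(t)$ records a message that $P_j$ never allows $j$ to send to $i$;
- (b) every $j$ such that $(j)$ is a hope chain for $faulty_j$ in $r_i(t)$;
- (c) agent $i$ itself, if $r_i(t)$ records an action that $P_i$ did not allow in the preceding local state.

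The algorithm then repeatedly adds an agent $\ell\notin F$ for which $r_i(t)$ contains more than $f-|F|$ disjoint hope chains for $faulty_\ell$ that avoid the current $F$. It stops when there is no such agent.

**Corollary 4.1.** *In a system from $\mathscr E^{B_f}$, the algorithm stops after at most $n$ additions. At every stage, $(r,t)\models B_i\,faulty_\ell$ for all $\ell\in F$. If $i$ is correct at $(r,t)$, then $|F|\le f$.*

## 5 Belief About Occurrences of Haps

For $k\ge1$, the formula

$$\Gamma_k\varphi:=\bigvee_{G\subseteq\mathcal A,\ |G|=k}\ \bigwedge_{j\in G}\bigl((\square\, correct_j)\wedge B_j\varphi\bigr)$$

says that $\varphi$ is believed by $k$ agents that will remain correct. It speaks about the *present* beliefs of other agents, which is why we now use perfect recall.

**Lemma 5.1** (stated in [12] as part of Lemma 3.5). *Assume (A3) and (A4). If $\varphi$ is persistent, then so is $B_j\varphi$.*

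In particular, under these assumptions it makes no difference whether $\square$ in $\Gamma_k\varphi$ also covers $B_j\varphi$.

**Theorem 5.2.** *Assume (A1)–(A4). Let $\varphi$ be persistent, let $k\ge1$, and let $F\subseteq\mathcal A$ satisfy $(r,t)\models B_i\,faulty_\ell$ for all $\ell\in F$. Then $(r,t)\models B_i\Gamma_k\varphi$, provided that $r_i(t)$ contains*

- *(a) at least $k+f-|F|$ disjoint hope chains for $\varphi$ that avoid $F$, or*
- *(b) more than $f-|F|$ disjoint hope chains for $\Gamma_k\varphi$ that avoid $F$.*

The formula $\overline{occurred}(o)$ says that the hap $o$ occurred correctly at some agent in some past round, so it is persistent. Taking it for $\varphi$ gives [12, Thm. 5.1].

## 6 Conclusions

The sufficient condition of Schlögl and Schmid for belief in a persistent formula follows from bounded faults and authenticity alone. Once a chain of reliable agents has been chosen, its nested hope can be evaluated at the time of sending, and no statement about how belief or hope evolves is needed. We use perfect recall only in Section 5, where the conclusion itself asserts that other agents still hold their beliefs.

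## A Appendix

### A.1 Transitions and the properties (A1)–(A4)

We recall the relevant parts of the definition of $\mathscr E^{B_f}$; see [7, Sect. 2] or [12, Sect. 2 and App. A]. The round from time $s$ to time $s+1$ of a run $r$ proceeds as follows.

- **Choice.** The adversary picks a set of events and, for each agent $j$, a set $D\in P_j(r_j(s))$. The correct actions of $j$ in this round come from $D$. Any other action that $j$ performs or records, and any event that $j$ falsely perceives, is a faulty event of $j$.
- **Filtering.** Faulty events are removed if they would raise the total number of faulty agents above $f$. Then every correct receive is removed unless it has a matching send, correct or faulty, in this or an earlier round.
- **Updating.** A local state is a history that begins with an initial state. It either stays unchanged or gains one entry, the set of haps that the agent perceived in this round.

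Agent $j$ is correct at $(r,t)$ if and only if no faulty event of $j$ occurs in the first $t$ rounds. This gives (A3).

For (A1), the set of faulty agents only grows along a run, and filtering keeps its size at most $f$.

For (A2), since $i$ is correct at $(r,t)$, the record $recv(j,\mu)$ stems from a correct receive in the first $t$ rounds. By filtering, there is a matching send in a round starting at some time $s<t$. Since $j$ is correct at $(r,t)$, this send is a correct action, so it belongs to some $D\in P_j(r_j(s))$.

For (A4), the history $r_j(s)$ is an initial segment of $r_j(t)=r'_j(t')$. Histories grow by at most one entry per round, so this segment was the local state of $j$ in $r'$ at some time $s'\le t'$.

### A.2 Proof for Section 4

*Proof of Corollary 4.1.* Every addition enlarges $F\subseteq\mathcal A$, so there are at most $n$ additions. Let $(r',t')$ be any $i$-alternative to $(r,t)$.

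1. An agent $j$ as in (a) is faulty at $(r',t')$. *(By (A2).)*
2. An agent $j$ as in (b) is faulty at $(r',t')$. *(Otherwise (A2) and Definition 3.1 give $(r',s)\models B_j\,faulty_j$ for some $s\le t'$. By (A3), $j$ is correct at $(r',s)$, which contradicts (1).)*
3. In case (c), no $i$-alternative exists. *(A correct agent records only actions allowed by its protocol.)*
4. At $(r,t)$, agent $i$ believes every member of the initial set $F$ to be faulty. *(From lines 1–3.)*
5. Every addition preserves this property. *(By Theorem 3.4, since $faulty_\ell$ is persistent by (A3).)*
6. If $i$ is correct at $(r,t)$, then $|F|\le f$. *(From lines 4 and 5, by (1) and (A1).)* ∎

### A.3 Proofs for Section 5

*Proof of Lemma 5.1.* Suppose that $(r,s)\models B_j\varphi$ and $s\le t$. Let $(r',t')$ be any $j$-alternative to $(r,t)$.

1. $r'_j(s')=r_j(s)$ for some $s'\le t'$. *(By (A4).)*
2. $(r',s')$ is a $j$-alternative to $(r,s)$, so $\varphi$ holds there. *(From line 1, since $j$ is correct at $(r',s')$ by (A3).)*
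3. $(r',t')\models\varphi$. *(From line 2, by persistence of $\varphi$.)* ∎

*Proof of Theorem 5.2.* The formula $\square\,correct_j$ is persistent by the semantics of $\square$, and $B_j\varphi$ is persistent by Lemma 5.1. Conjunction and disjunction preserve persistence, so $\Gamma_k\varphi$ is persistent. Case (b) is therefore an instance of Theorem 3.4.

In case (a), let $(r',t')$ be any $i$-alternative to $(r,t)$.

1. At least $k$ of the given chains consist of agents that are reliable in $r'$. *(The chains are disjoint and avoid $F$, and at most $f-|F|$ agents outside $F$ are unreliable, as in line 1 of the proof of Theorem 3.4.)*
2. For each such chain $(j_1,\dots,j_m)$, there is $s\le t'$ with $(r',s)\models B_{j_m}\varphi$. *(By (A2) and Definition 3.1, $B_{j_1}H_{j_2}\cdots H_{j_m}\varphi$ holds at some such point. Apply (1) until $B_{j_m}\varphi$ remains.)*
3. For each such chain, $(r',t')\models(\square\,correct_{j_m})\wedge B_{j_m}\varphi$. *(From lines 1 and 2, by Lemma 5.1.)*
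4. $(r',t')\models\Gamma_k\varphi$. *(From lines 1 and 3, since disjoint chains have distinct last agents.)* ∎
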